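\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{cmt}{Comment}
\newtheorem{cj}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{\bf An Asymptotically Optimal Nested Procedure for the Generalized Group Testing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the generalized group testing problem, $n$ units are defective independently with known probabilities $p_1,\dots,p_n$, and all of them must be classified with the least expected number of tests. The best nested procedure can be computed once an order of the units is prescribed. How to choose the order is a question that goes back to Sobel's work of 1960. We answer it for arbitrary $p_i$, up to an additive $O(\sqrt n)$ tests. Within this error, the minimum over all nested procedures equals
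\[
\max_L\ \sum_{i=1}^n\ \min_{m\ge2}\,\{L(m)-(1-p_i)L(m-1)\},
\]
where $L$ ranges over the nondecreasing functions on the positive integers with $L(1)=0$ and $L(2m)=L(m)+1$. The error is bounded when there are finitely many risk levels in generic proportions. A procedure attaining the value is found in polynomial time. It cuts the sorted population into consecutive classes, one for each position in the testing tree, and forms each pool from different classes. For small probabilities we evaluate the maximum in closed form.
\end{abstract}

\newpage
\section{Introduction}

\subsection{Overview}
A group test is applied to a set of units and reports whether the set contains a defective. \citet{D1943} observed that such tests can classify a population with far fewer tests than there are units. We work in his framework: units are defective independently, tests are free of error and are chosen sequentially, and the expected number of tests is to be minimized. Other models are surveyed by \citet{AJS2019}.

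The classical procedures are \emph{nested}: after a positive test they search inside the positive set until a defective is found. For units of equal risk the best nested procedure is well understood. For unequal risks one must also decide which units to pool and where to place each of them in the search. This paper solves that problem, for all risk profiles, up to a term of lower order.

\subsection{Homogeneous setting}
Let every unit be defective with probability $p=1-q$. \citet{U1960} proved that individual testing is optimal for $p\ge(3-\sqrt5)/2$. \citet{SG1959} introduced nested procedures and computed the best one by dynamic programming. \citet{YH1990} showed that testing in pairs is an optimal nested procedure for every population size exactly when
\begin{equation}\label{e:range}
1-1/\sqrt2\le p\le(3-\sqrt5)/2 .
\end{equation}

For large populations the problem reduces to coding a geometric random variable, which was solved by \citet{GV1975}; see \citet{W1985}, \citet{ZP2016} and \citet{A2019}. The best pool size is the integer $k$ with $q^k+q^{k+1}\le1<q^{k-1}+q^k$. As $p\to0$, the number of tests per defective exceeds the entropy bound by a small oscillating term, which \citet{ZP2016} determined.

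\subsection{Generalized Group Testing and problem description}
\citet{S1960} posed the problem in which unit $u_i$ has its own known probability $p_i=1-q_i\in(0,1)$ of being defective. We call $p_i$ the \emph{risk} of $u_i$.

\begin{definition}[Nested procedure]
The unclassified units are divided into a binomial set and a contaminated set, the latter initially empty. When the contaminated set is empty, any subset of the binomial set may be tested. Otherwise a proper subset of the contaminated set is tested. The units of a negative test are classified as good. A positive test becomes the new contaminated set, and the rest of the old one rejoins the binomial set. A contaminated set with one unit is classified as defective.
\end{definition}

Let $N$ denote the least expected number of tests of a nested procedure. No order is imposed, and every choice may depend on earlier outcomes. Randomization does not lower $N$. Whenever the contaminated set is empty, the unclassified units are conditionally independent with their original risks.

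Early studies of unequal risks include \citet{NS1973} and \citet{N1975}. \citet{H1975} found the best partition for Dorfman's procedure by showing that its groups are consecutive in the order of risk. This property fails for the modified Dorfman and Sterrett procedures \citep{M2019}. \citet{KS1988} computed the best nested procedure that respects a given order. The procedures of \citet{KJP2014} and \citet{DU2021} come close to the entropy bound for small risks, but such comparisons leave a gap proportional to $n$ when the risks are fixed.

The generalized pairwise testing algorithm (GPTA) of \citet{M2020} pools the first two unclassified units of a list. If the pool is positive, it tests the unit of smaller risk, and if that unit is defective, the other stays at the head of the list. \citet{MS2025} proved that, when all risks satisfy \eqref{e:range} and the list is sorted by increasing risk, the GPTA is the best nested procedure respecting that list. They point out that the optimal order is unknown even for restricted procedures, and they leave open the following conjecture of \citet{M2020}.

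\begin{cj}\label{cj}
If all risks satisfy \eqref{e:range}, then the GPTA applied to a suitably ordered list is an optimal nested procedure.
\end{cj}

Our approach rests on a numbering of the positions that a unit can occupy. A nested procedure is a succession of \emph{rounds}, each lasting from one moment at which the contaminated set is empty to the next. A round tests a pool and, if the pool is positive, splits it along a binary tree. Draw the tested part of each split on the left. The round then finds the leftmost defective, classifies it together with the units to its left, and returns the others to the binomial set; compare \citet[Lemma~2]{MS2025}.

\begin{definition}[Slots and designs]
Label the root of the tree by $2$, and the left and right children of the node $m$ by $2m$ and $2m-1$. The \emph{slot} of a unit is the label of its leaf. Put
\[
d_m=\lceil\log_2m\rceil,\qquad a_m=(m-1)2^{-d_m},\qquad b_m=m2^{-d_m}.
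\]
A \emph{design} is a tree with a risk attached to each leaf.
\end{definition}

Thus an individual test uses slot $2$, and a pair uses slots $4$ and $3$. A round takes $d_m$ tests if its first defective is in slot $m$, and one test if it has no defective. The root has the interval $(a_2,b_2]=(1/2,1]$, and the left and right children of $m$ have the upper and lower halves of $(a_m,b_m]$. Hence trees correspond to \emph{tilings} of $(1/2,1]$ by the intervals $(a_m,b_m]$, read from $1$ downwards.

This picture of an alphabetic tree is classical \citep{GM1959}. We use it to express the number of tests as a sum of charges on single units. The choice of order then becomes a small linear program of the kind introduced for Markov decision problems by \citet{M1960}.

\section{Main Results}
Throughout, $n\ge2$, $p_1\le\dots\le p_n$, and $\log$ has base $2$. We write $H(p)$ for the binary entropy, $\HH=\sum_iH(p_i)$, and $S=\sum_ip_i$.

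A \emph{scale} is a nondecreasing function $L$ on the positive integers with $L(1)=0$ and $L(2m)=L(m)+1$. For a scale $L$ and $m\ge2$, put $\Delta_m=L(m)-L(m-1)$ and
\[
g_m(p)=L(m)-(1-p)L(m-1)=\Delta_m+pL(m-1).
\]
Define
\begin{equation}\label{e:Lambda}
f(p)=\min_{m\ge2}g_m(p)\quad(0<p<1),\qquad \Lambda=\max_L\sum_{i=1}^nf(p_i).
\end{equation}
We shall see that both extrema are attained. For $L=\log$ we have $g_m(p)=p\log m+(1-p)\log\frac m{m-1}\ge H(p)$, with equality only at $p=1/m$. In particular, $\Lambda\ge\HH$.

\begin{lem}\label{l:charge}
Let $L$ be any scale.
\begin{itemize}
\item[(i)] Let a design have slots $m_1,\dots,m_k$ and risks $\rho_1,\dots,\rho_k\in[0,1)$, from left to right. The expected number of tests in its round is $\sum_jt_jg_{m_j}(\rho_j)$, where $t_j=\prod_{l<j}(1-\rho_l)$.
\item[(ii)] The expected number of tests of a nested procedure is $\sum_i\E\,g_{m(i)}(p_i)$, where $m(i)$ is the slot in which $u_i$ is classified. Consequently $N\ge\Lambda$.
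\end{itemize}
\end{lem}

The matching procedure is built from the dual of \eqref{e:Lambda}.

\begin{definition}[Allocation]
An \emph{allocation} is a finitely supported array $x_{im}\ge0$, $1\le i\le n$, $m\ge2$, with $\sum_mx_{im}=1$ for each $i$ and
\begin{equation}\label{e:balance}
\sum_{m:\,b_m=c}\ \sum_ix_{im}=\sum_{m:\,a_m=c}\ \sum_iq_ix_{im}\qquad\text{for all }c\in(1/2,1).
\end{equation}
Its \emph{cost} is $\sum_{i,m}x_{im}\bigl(p_id_m+q_i\mathbf 1\{a_m=1/2\}\bigr)$. We write $n_m=\sum_ix_{im}$ and, if $n_m>0$, $\bar p_m=1-\bar q_m=\sum_ip_ix_{im}/n_m$.
\end{definition}

One may think of $x_{im}$ as the probability that $u_i$ is classified in slot $m$. Equation \eqref{e:balance} says that a round passes the point $c$ exactly when it has just found a good unit in a slot ending there.

\begin{thm}\label{t:structure}
The least cost of an allocation is $\Lambda$. In every optimal allocation:
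\begin{itemize}
\item[(i)] $x_{im}>0$ implies $m\le8/p_i$;
\item[(ii)] if $p_i<p_j$, $x_{im}>0$ and $x_{jm'}>0$, then $m\ge m'$.
\end{itemize}
\end{thm}

By redistributing weight among units of equal risk, we may therefore take an optimal allocation to be a \emph{staircase}. This means that $[0,n]$ is cut into consecutive pieces of lengths $\dots,n_4,n_3,n_2$, and $x_{im}$ is the length of the overlap of $[i-1,i]$ with piece $m$. Each slot then has at most two indices $i$ with $0<x_{im}<1$.

An allocation defines a \emph{random tiling}. Start at $c=1$, choose a slot with $b_m=c$ with probability proportional to $n_m$, move to $c=a_m$, and continue until $c=1/2$. Put $\kappa=\sum_{m:\,b_m=1}n_m$.

In the next definition, an \emph{artificial unit} is a coin toss whose result the tester knows. Tests are carried out on their real members only, and a test whose outcome is already known is omitted.

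\begin{definition}[Slot procedure]\label{d:proc}
\,
\begin{itemize}
\item[\underline{Step 0:}] Set aside the units with $p_i<1/n$; if no others exist, go to Step 3. Compute an optimal staircase allocation for the others. Set aside also every unit that it divides among several slots.
\item[\underline{Step 1:}] For each slot with $n_m>0$, form a queue with one entry for each $i$ with $x_{im}>0$. The entry is $u_i$ if $x_{im}=1$, and otherwise an artificial unit of risk $x_{im}p_i+(1-x_{im})\bar p_m$. Shuffle the queue uniformly, and extend it by artificial units of risk $\bar p_m$.
\item[\underline{Step 2:}] Perform $\lceil\kappa\rceil$ rounds. For each round, draw a new random tiling and fill its slots with the heads of their queues. Remove from the queues only the entries that the round classifies.
\item[\underline{Step 3:}] While real units remain unclassified, pool all of them. If the pool is positive, find its first defective with an optimal alphabetic tree.
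\end{itemize}
All random choices are independent.
\end{definition}

\begin{thm}\label{t:main}
\,
\begin{itemize}
\item[(i)] The slot procedure is nested. There is an absolute constant $C$ such that, for all $n$ and all risks, its expected number of tests $N_{\rm slot}$ satisfies
\[
\Lambda\le N\le N_{\rm slot}\le\Lambda+C\min\bigl\{\sqrt n,\ (1+\sqrt\Lambda)\log n\bigr\}.
\]
For rational risks it runs in expected polynomial time.
\item[(ii)] Fix $T$ distinct risk levels. There is a finite union $Z$ of proper subspaces of $\mathbb R^T$ such that $N=\Lambda+O(1)$ along every sequence of populations on these levels whose proportions converge to a point outside $Z$.
\item[(iii)] For $4k$ units of risk $1/4$ and $3k$ units of risk $1/3$, we have $\Lambda=6k$ and $N\ge\Lambda+\gamma\sqrt n$ with an absolute $\gamma>0$. Thus the order $\sqrt n$ in (i) is sharp.
\end{itemize}
\end{thm}

We next solve \eqref{e:Lambda} in two regimes. Let $r_k\in(0,1)$ be the root of $r^k+r^{k+1}=1$, so that $[r_{k-1},r_k]$ is the range of $q$ in which the homogeneous pool size is $k$.

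\begin{thm}\label{t:k}
Let $k\ge2$ and $q_i\in[r_{k-1},r_k]$ for all $i$. Then some optimal staircase allocation uses exactly the slots $k+1,\dots,2k$. These are the leaves of a single tree, so every round takes one unit from each of $k$ consecutive classes.
\end{thm}

The case $k=2$ is $0.2451\ldots\le p_i\le0.3819\ldots$, which contains \eqref{e:range}. Pairs are then asymptotically optimal, but they have to be drawn from two queues.

\begin{cor}\label{c:conj}
Take $10k$ units of risk $3/10$ and $7k$ units of risk $3/8$. For large $k$ and every order of the list, the GPTA uses on average at least $N+\gamma n$ tests, with an absolute $\gamma>0$. Hence Conjecture \ref{cj} is false.
\end{cor}

The second regime is that of small risks, which may differ by any number of orders of magnitude. Put
\[
\lambda_i=-\ln q_i,\qquad \ell_i=\lceil\log(1/\lambda_i)\rceil,\qquad z_i=2^{\ell_i}\lambda_i\in[1,2).
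\]
Sort the units by $z_i$, and give them consecutive half-open subintervals of $[0,1)$ of lengths $p_i/S$. Let $z(y)=z_i$ on the interval of $u_i$, and extend $z$ to $\mathbb R$ by $z(y+1)=2z(y)$.

\begin{thm}\label{t:small}
The equation
\begin{equation}\label{e:w}
\int_0^1\frac{dy}{(2-y)\,z(w+y)}=\frac12
\end{equation}
has a unique root $w$, and $-1<w<1$. Let $\Gamma=\sum_ip_i\ell_i+(1+w)S$. Then $\Lambda\ge\Gamma$ for all risks. If $p_n\le1/100$, then $\Lambda\le\Gamma+Cp_nS$ with an absolute constant $C$. In particular,
\[
N=\sum_{i=1}^np_i\ell_i+\bigl(1+w+o(1)\bigr)S
\]
whenever $p_n\to0$ and $S/\log^3n\to\infty$.
\end{thm}

\begin{cmt}
\,
\begin{enumerate}
\item[(a)] Theorem \ref{t:structure} is a counterpart of the ordered partition theorem of \citet{H1975}. The consecutive blocks now consist of units that share a position in the tree, and a pool takes at most one unit from each block.
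\item[(b)] For $k=2$ in Theorem \ref{t:k}, put $Q(t)=\int_0^tq_{\lceil s\rceil}\,ds$ and let $t+Q(t)=n$. Then $n_4=t$ and $\Lambda=2t-Q(n)+Q(t)$. For $(q_i)=(0.68,0.65,0.62,0.62)$ this gives $\Lambda=3.8436$. According to \citet[Example~1]{M2020}, the best order for the GPTA gives $3.8449$, while the Huffman lower bound is $3.7977$.
\item[(c)] By \eqref{e:cost} below with $L=\log$, we have $\Lambda=\HH$ if and only if every $p_i$ equals $1/m_i$ for an integer $m_i$ and placing $u_i$ in slot $m_i$ satisfies \eqref{e:balance}. For these populations the slot procedure is within $O(\sqrt n)$ of the optimum over all procedures, nested or not.
\item[(d)] The pools in the proof of Theorem \ref{t:small} list their units cyclically by the fractional part of $\log\lambda_i$, regardless of the size of $p_i$. The excess of $N$ over $\HH$ per defective is $1+w+\int_0^1\log z(y)\,dy-\log e+o(1)$. For equal risks this is the oscillating term of \citet{ZP2016}, which lies between $0.025$ and $0.033$. For the profile $z(y)=2/(2-y)$ it is zero.
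\item[(e)] We do not determine the exact value of $N$ for every finite population. Also, procedures that are not nested can do better than $N$ \citep{S1960}.
\end{enumerate}
\end{cmt}

\section{Proofs}
Extend each scale to the positive dyadic rationals by $L(x/2)=L(x)-1$. Then $L(1/2)=-1$, and
\begin{equation}\label{e:g}
\begin{gathered}
L(m)=d_m+L(b_m),\qquad \Delta_m=L(b_m)-L(a_m),\\
g_m(p)=pd_m+L(b_m)-(1-p)L(a_m).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:charge}]
Charge a unit classified in slot $m$ the amount $\Delta_m$ if it is good and $L(m)$ if it is defective. If the first defective of a round is in slot $m$, the slots before it tile $(b_m,1]$. By \eqref{e:g}, the charges then add up to
\[
L(1)-L(b_m)+L(m)=d_m .
\]
If there is no defective, they add up to $L(1)-L(1/2)=1$. In both cases the total charge equals the number of tests.

The $j$-th unit of the pool is classified exactly when all earlier ones are good. This event has probability $t_j$ and is independent of the unit's own status. Given the event, its expected charge is $g_{m_j}(\rho_j)$. This proves (i). Apply (i) conditionally at the start of each round and sum over the rounds. Since every unit is classified once, we obtain (ii).
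\end{proof}

Theorem \ref{t:structure} needs two auxiliary facts.

\begin{lem}\label{l:bound}
For every scale and $0<p<1$, the minimum $f(p)$ is attained, every minimizer satisfies $m\le8/p$, and $p\le f(p)\le p(\log(1/p)+4)$.
\end{lem}

\begin{proof}
Let $k=\lfloor1/p\rfloor+1\le2/p$. Since $\Delta_{k+1}+\dots+\Delta_{2k}=1$, some $m\in(k,2k]$ has $\Delta_m\le1/k<p$. For this $m$,
\[
g_m(p)<p+pL(2k)=pL(4k).
\]
Every $m>4k$ has $g_m(p)\ge pL(4k)$, so the minimum is attained and only at $m\le4k\le8/p$. The upper bound follows from $L(4k)\le\lceil\log4k\rceil$. Finally, $g_2(p)=1$ and $g_m(p)\ge pL(2)=p$ for $m\ge3$.
\end{proof}

Given an allocation and a tiling $\tau$ made of slots with $n_m>0$, let $\omega_m(\tau)$ be the product of $\bar q_{m'}$ over the slots $m'$ that precede $m$ in $\tau$. Put $\omega_m(\tau)=0$ if $m$ is not in $\tau$.

\begin{lem}\label{l:flow}
The random tiling $\tau$ of an allocation is well defined, $\kappa>0$, and $\E\,\omega_m(\tau)=n_m/\kappa$ for every $m$.
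\end{lem}

\begin{proof}
Let $F(c)=\sum_{m:\,b_m=c}n_m$. By \eqref{e:balance}, the largest $c$ with $F(c)>0$ is $1$. Also $F(a_m)>0$ whenever $n_m>0$ and $a_m>1/2$. So $\kappa>0$ and the construction reaches $1/2$.

Let $R(c)$ be the expectation of the product of $\bar q_m$ over the slots above $c$, taken on the event that $c$ is an endpoint in $\tau$. We show that $R(c)=F(c)/\kappa$ by downward induction over the finitely many endpoints $c>1/2$. This is clear for $c=1$. If it holds at $b_m$ and $n_m>0$, then $\E\,\omega_m=R(b_m)n_m/F(b_m)=n_m/\kappa$. Hence, by \eqref{e:balance},
\[
R(c)=\sum_{m:\,a_m=c}\bar q_m\,\E\,\omega_m=F(c)/\kappa. \qedhere
\]
\end{proof}

The \emph{random design} of an allocation is obtained by drawing the random tiling and then giving each of its slots $m$, independently, the risk $p_i$ with probability $x_{im}/n_m$. By Lemma \ref{l:flow}, its round classifies on average $x_{im}/\kappa$ units of type $i$ in slot $m$. Only \eqref{e:balance} was used here, so this remains true for any nonzero array satisfying \eqref{e:balance}, including one with a type of risk $0$.

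\begin{proof}[Proof of Theorem \ref{t:structure}]
Multiply the last identity of \eqref{e:g} by $x_{im}$ and sum. By \eqref{e:balance}, the terms $L(c)$ with $1/2<c<1$ cancel. So for every allocation and every scale,
\begin{equation}\label{e:cost}
\text{cost}(x)=\sum_{i,m}x_{im}\,g_m(p_i)\ge\sum_if(p_i).
\end{equation}

\emph{Step 1: duality.} Let $M\ge8/p_1$ be a power of two. Consider the linear program of minimizing the cost with slots $m\le M$, after adding a type $i=0$ with $p_0=0$. The variables $x_{0m}\ge0$ enter \eqref{e:balance} and the cost, but their sum is free. The program is feasible (put every unit in slot $2$) and its cost is nonnegative.

The dual program maximizes $f_1+\dots+f_n$ subject to
\[
f_i\le p_id_m+\varphi(b_m)-q_i\varphi(a_m)\qquad(0\le i\le n,\ 2\le m\le M).
\]
Here $f_0=0$, and $\varphi$ is a function on the multiples of $1/M$ in $[1/2,1]$ with $\varphi(1)=0$ and $\varphi(1/2)=-1$. The constraints for $i=0$ say that $\varphi$ is nondecreasing. Such a $\varphi$ extends to a scale by linear interpolation and $L(2x)=L(x)+1$, and every scale restricts to such a $\varphi$. The other constraints read $f_i\le g_m(p_i)$, and by Lemma \ref{l:bound} the restriction to $m\le M$ does not affect the minimum over $m$.

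Hence the maximum in \eqref{e:Lambda} is attained, and the program has value $\Lambda$. Fix an optimal scale, with $f_i=f(p_i)$ for $i\ge1$, and an optimal solution $x$. Complementary slackness gives
\begin{equation}\label{e:cs}
x_{im}>0\quad\Longrightarrow\quad g_m(p_i)=f_i .
\end{equation}

\emph{Step 2: every slot in use has $\Delta_m>0$.} Suppose that $x_{im}>0$ and $\Delta_m=0$. Take a possible value of the random design that contains slot $m$, and change the type in that slot to $0$. Since $g_m(0)=0=f_0$, the equality in \eqref{e:cs} holds at every leaf. By Lemma \ref{l:charge}(i), the expected number of tests is $\sum_jt_jf_{i_j}$, where $i_j$ is the type of the $j$-th leaf. This number is at least $1$, so some leaf has positive risk.

Delete all leaves of type $0$, and suppress the nodes left with one child. The sum $\sum_jt_jf_{i_j}$ does not change. No remaining leaf becomes deeper and at least one becomes shallower. Each of them is the first defective with positive probability, so the expected number of tests falls strictly below $\sum_jt_jf_{i_j}$. This contradicts Lemma \ref{l:charge}(i).

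\emph{Step 3: conclusion.} By \eqref{e:cs}, $x_{0m}>0$ would imply $\Delta_m=0$. So type $0$ is unused and $x$ is an allocation of cost $\Lambda$, which is optimal by \eqref{e:cost}. Conversely, every optimal allocation solves the program for large $M$, so Steps 1 and 2 apply to it. Part (i) follows from \eqref{e:cs} and Lemma \ref{l:bound}.

For (ii), add the inequalities $g_m(p_i)\le g_{m'}(p_i)$ and $g_{m'}(p_j)\le g_m(p_j)$ to get
\[
(p_j-p_i)\bigl(L(m-1)-L(m'-1)\bigr)\ge0 .
\]
If $m<m'$, Step 2 gives $L(m'-1)\ge L(m)>L(m-1)$, a contradiction.
\end{proof}

For Step 3 of the slot procedure we use the following theorem of \citet{GM1959}: every probability distribution on a finite ordered set has an alphabetic tree whose expected depth is at most its entropy plus $2$. The next bound is a standard kind of consequence. Put
\[
h(p)=p\log(8e/p).
\]
This function increases on $(0,8]$, and $H(p)+3p\le h(p)\le H(p)+5p$ for $0<p<1$.

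\begin{lem}\label{l:clean}
Applied to a binomial set $B$, Step 3 of the slot procedure uses on average at most $1+\sum_{i\in B}h(p_i)$ tests.
\end{lem}

\begin{proof}
Every round but the last finds a defective. So the tests of whole pools number at most $1+\sum_Bp_i$ on average. Condition on the start of a round. Let $J$ be its outcome (the first defective, or none), and let $\alpha$ be the probability that the pool is positive. The expected number of further tests in the round is at most
\[
\alpha\bigl(\mathrm{Ent}(J\mid\text{positive})+2\bigr)\le\mathrm{Ent}(J)+2\alpha ,
\]
where $\mathrm{Ent}$ denotes Shannon entropy. The outcomes of all rounds and the statuses of the units determine each other. By the chain rule, these bounds add up in expectation to $\sum_BH(p_i)+2\sum_Bp_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) A test that contains a defective artificial unit is omitted. Hence, within a round, the tests actually performed involve only binomial units until one of them is positive, and the rest of the round splits that set. So the procedure is nested, and Lemma \ref{l:charge} gives $\Lambda\le N\le N_{\rm slot}$.

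By Theorem \ref{t:structure}(i), Step 0 needs only slots $m\le8n$. It is a linear program with $O(n^2)$ variables and $O(n)$ equations. Step 2 has at most $n$ rounds, and optimal alphabetic trees can be found in polynomial time \citep{HT1971}. This gives the claim on running time. The allocation of Step 0 has cost $\Lambda'\le\Lambda$, because $f\ge0$. It remains to count tests, and we count the omitted ones too.

\emph{The rounds of Step 2.} Let $K=\lceil\kappa\rceil$, and let $\tau_1,\dots,\tau_K$ be the tilings. The queues, with the statuses of their entries, are independent of each other and of the tilings. The risks in the shuffled part of queue $m$ average to $\bar p_m$. So the entry at any given position is good with probability $\bar q_m$. The entries at two distinct positions are both good with probability at most $\bar q_m^2$. For two shuffled positions, this holds because the mean product of two distinct terms of a list is at most the squared mean of the list. In the other cases the entries are independent.

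Say that a round \emph{reaches} $m$ if its tiling contains $m$ and its entries in all earlier slots are good. Let $V_m$ be the number of such rounds. They consume the first $V_m$ entries of queue $m$, one each and in order.

Fix the tilings, and reveal the queues in order of decreasing $b_m$. By induction, the queues revealed before queue $m$ determine which rounds reach $m$, and hence the distinct positions of queue $m$ that they use. Given those queues, one such round passes slot $m$ with probability $\bar q_m$, and two such rounds both pass it with probability at most $\bar q_m^2$. Multiply these factors over the slots. Given the tilings, round $r$ reaches $m$ with probability $\omega_m(\tau_r)$, and rounds $r\ne s$ both reach it with probability at most $\omega_m(\tau_r)\omega_m(\tau_s)$. The tilings are independent, so Lemma \ref{l:flow} yields
\begin{equation}\label{e:V}
\nu_m:=\E V_m=Kn_m/\kappa\ge n_m,\qquad \operatorname{Var}V_m\le\nu_m .
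\end{equation}
Moreover, $V_m$ is independent of queue $m$.

It also follows that a round has its first defective in slot $m$ with probability $n_m\bar p_m/\kappa$, and has no defective with probability $\sum_{m:\,a_m=1/2}n_m\bar q_m/\kappa$. Its expected number of tests is therefore $\Lambda'/\kappa$. No round takes more than $\log(16n)$ tests. So Step 2 uses on average at most
\begin{equation}\label{e:step2}
K\Lambda'/\kappa\le\Lambda+\log(16n)
\end{equation}
tests.

\emph{The units left for Step 3.} These form a binomial set. By Lemma \ref{l:clean}, it suffices to bound the expected sum of $h(p_i)$ over them. Put
\[
h_m=h(8/m)=\frac8m\log(em),\qquad B_m=\sum_ix_{im}h(p_i).
\]
Theorem \ref{t:structure}(i) gives $h(p_i)\le h_m$ when $x_{im}>0$, and so $B_m\le n_mh_m$. There are three kinds of units.

The units with $p_i<1/n$ contribute at most $nh(1/n)=\log(8en)$.

The divided units contribute at most $\sum_m\min\{B_m,2h_m\}\le\sum_m\sqrt{2B_mh_m}$, since each slot meets at most two of them.

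Finally, consider a real unit in queue $m$, so that $n_m\ge1$. By \eqref{e:V},
\[
\E(n_m-V_m)^+\le\frac{n_m}{\nu_m}\,\E(\nu_m-V_m)^+\le\frac{n_m}{\sqrt{\nu_m}}\le\sqrt{n_m}.
\]
The shuffled part of the queue has between $n_m$ and $n_m+2$ entries. The unit's position in it is uniform and independent of $V_m$. So the unit is left over with probability at most $(2+\sqrt{n_m})/n_m\le3/\sqrt{n_m}$. Queue $m$ thus contributes at most $3B_m/\sqrt{n_m}\le3\sqrt{B_mh_m}$.

Together with \eqref{e:step2}, this gives
\[
N_{\rm slot}\le\Lambda+O(\log n)+5\sum_{m\le8n}\sqrt{B_mh_m}.
\]
We apply the Cauchy--Schwarz inequality in two ways. First,
\[
\sum_m\sqrt{B_mh_m}\le\sum_m\sqrt{n_m}\,h_m\le\sqrt n\,\Bigl(\sum_{m\ge2}h_m^2\Bigr)^{1/2}=O(\sqrt n).
\]
Second, Lemma \ref{l:bound} gives $S\le\Lambda$, so $\sum_mB_m\le\HH+5S\le6\Lambda$. Since $\sum_{m\le8n}h_m=O(\log^2n)$, the same sum is $O(\sqrt\Lambda\,\log n)$. This proves (i).

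\medskip
(ii) We use a feedback argument of the type that \citet{JK2012} gave for revenue management. Constants may depend on the risk levels and on the limit of the proportions.

There are finitely many designs $D$ whose risks are among the given levels and whose slots are at most $8/p_{\min}$, where $p_{\min}$ is the lowest level. Let $y(D)\in\mathbb R^T$ list the expected numbers of units of each level that a round of $D$ classifies. Let $Z$ be the union of all proper subspaces spanned by sets of these vectors. It contains the coordinate hyperplanes, because individual tests are among the designs.

Let the proportions converge to $\theta\notin Z$. The proof of Theorem \ref{t:structure} is unchanged if $i$ ranges over the levels and $\sum_mx_{im}=\theta_i$. Fix an optimal scale for $\theta$, and call a design \emph{tight} if each of its risks occupies a minimizing slot. By \eqref{e:cs}, the random design of an optimal allocation expresses $\theta$ as a nonnegative combination of vectors $y(D)$ with $D$ tight. By Carath\'eodory's theorem, $\theta$ is a positive combination of linearly independent such vectors, and there are $T$ of them because $\theta\notin Z$. Hence a small closed ball $U$ around $\theta$ lies in the cone of these $T$ vectors and in the open positive orthant.

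Let $v$ be the vector of numbers of unclassified units, and let $r=|v|$ be its sum. While $v/r\in U$ and $r\ge r_0$, perform a round with one of the $T$ designs. Choose the design at random so that the vector $\xi$ of units classified in the round has mean proportional to $v$. For a large constant $r_0$, enough units of each level are available. When this rule stops, test the remaining units individually.

One round changes $v/r$ by
\[
\frac{|\xi|\,v/r-\xi}{r-|\xi|}.
\]
The numerator is bounded and has conditional mean zero. So the change is $O(1/r)$ and its conditional mean is $O(1/r^2)$. Each value of $r$ occurs at most once. Over all rounds with $r>R$, the total drift and the sum of the squared increment bounds are therefore both $O(1/R)$. For large $n$, the initial proportions lie within half the radius of $U$ from $\theta$. By the maximal Azuma--Hoeffding inequality, the rule stops with more than $R$ units left with probability $O(e^{-\gamma R})$, for some $\gamma>0$.

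Thus $O(1)$ units are tested individually on average, and all the others are classified in minimizing slots. Lemma \ref{l:charge}(ii) gives $N\le\sum_if(p_i)+O(1)\le\Lambda+O(1)$.

\medskip
(iii) Put the units of risk $1/4$ in slot $4$ and the others in slot $3$. This is an allocation of cost $6k=\HH$, so $\Lambda=6k$. Take $L=\log$ and any nested procedure. Let $W$ be the number of units $u_i$ classified in a slot other than $1/p_i$. For $p\in\{1/4,1/3\}$ and $m\ne1/p$, the difference $g_m(p)-H(p)$ is at least a constant $\eta>0$. By Lemma \ref{l:charge}(ii), the procedure uses on average at least $\Lambda+\eta\,\E W$ tests.

In every run, the number of units classified in slots with $b_m=3/4$ equals the number of good units classified in slots with $a_m=3/4$. The first number is within $W$ of $3k$. The second is within $W$ of the number $G$ of good units of risk $1/4$. Hence $2W\ge|G-3k|$. Since $G$ is binomial with parameters $4k$ and $3/4$, the mean of $|G-3k|$ is at least a constant times $\sqrt k$.
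\end{proof}

\begin{proof}[Proof of Theorem \ref{t:k}]
Write $r=r_k$ and $r'=r_{k-1}$. Since $k\ge2$, we have $r^{2k-2}+r^{2k}\le r^k+r^{k+1}=1$, and therefore
\begin{equation}\label{e:r}
r^2\le r'<r .
\end{equation}

\emph{Step 1: the allocation.} Let $P$ be the power of two in $(k,2k]$. The slots $P,P-1,\dots,k+1$ tile $(k/P,1]$, and the slots $2k,2k-1,\dots,P+1$ tile $(1/2,k/P]$. Together they form a tiling.

Consider the compact convex set of vectors $(n_{k+1},\dots,n_{2k})$ with sum $n$ and all entries at least $n(r')^k/k$. Each vector determines a staircase array, and hence means $\bar q_m\in[r',r]$. Map it to the vector with sum $n$ whose $m$-th entry is proportional to the product of $\bar q_{m'}$ over the slots preceding $m$ in the tiling. This is a continuous map of the set into itself. By Brouwer's theorem it has a fixed point, and the staircase of a fixed point satisfies \eqref{e:balance}.

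\emph{Step 2: the scale.} For $k<m<2k$, choose $s_m\in[r',r]$ such that $q_i\le s_m$ for the units with weight in slots up to $m$, and $q_i\ge s_m$ for the units with weight in slots above $m$. Define $\Delta_{k+1},\dots,\Delta_{2k}$ to have sum $1$ and ratios $\Delta_{m+1}/\Delta_m=s_m$. Define the other increments recursively by
\begin{gather*}
\Delta_m=\Delta_{2m-1}+\Delta_{2m}\quad(2\le m\le k),\\
\Delta_{2m-1}=\frac{\Delta_m}{1+r},\qquad \Delta_{2m}=\frac{r\Delta_m}{1+r}\quad(m>k).
\end{gather*}
Then $\Delta_2=1$ and $\Delta_m=\Delta_{2m-1}+\Delta_{2m}$ for all $m\ge2$. So $L(m)=\Delta_2+\dots+\Delta_m$ is a scale. Put $s_m=\Delta_{m+1}/\Delta_m$ for all $m\ge2$. Then
\begin{equation}\label{e:diff}
g_{m+1}(p_i)-g_m(p_i)=\Delta_m(s_m-q_i).
\end{equation}

We claim that $s_m\le r'$ for $m\le k$, and that $s_m\ge r$ for $m\ge2k$. At the two ends,
\[
s_k=\frac{\Delta_{k+1}}{\Delta_{2k-1}+\Delta_{2k}}\le\frac1{(r')^{k-2}+(r')^{k-1}}=r'
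\]
and
\[
s_{2k}=\frac{\Delta_{k+1}}{(1+r)\Delta_{2k}}\ge\frac1{(1+r)r^{k-1}}=r .
\]
For $m<k$, downward induction shows that $s_{2m-1},s_{2m},s_{2m+1}\le r$. Hence, by \eqref{e:r},
\[
s_m=\frac{\Delta_{2m+1}+\Delta_{2m+2}}{\Delta_{2m-1}+\Delta_{2m}}\le r^2\le r' .
\]
For $m>k$ we have $s_{2m-1}=r$, and upward induction gives $s_{2m}=s_m/r\ge r'/r\ge r$. This proves the claim.

If $x_{im_0}>0$, it follows that \eqref{e:diff} is nonpositive for $m<m_0$ and nonnegative for $m\ge m_0$. So $m_0$ is a minimizing slot for $p_i$. Equality holds in \eqref{e:cost}, and both the allocation and the scale are optimal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:conj}]
Call the two kinds of units low and high. Putting the low units in slot $4$ and the high units in slot $3$ satisfies \eqref{e:balance}. Use the scale of the preceding proof for pools of size $2$, with $s_3=2/3$. It is optimal. By \eqref{e:diff}, a low unit in slot $3$ or a high unit in slot $4$ exceeds its minimal charge by a positive constant. By Lemma \ref{l:charge}, the GPTA therefore uses on average at least $\Lambda+\eta\,\E Y$ tests, where $\eta>0$ and $Y$ counts the rounds that pair two units of the same kind.

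Suppose that at least six units remain. We show that one of the next three pairs is of that sort with conditional probability at least $(3/10)^2$. We may assume that the current pair is mixed. Consider the two units that follow it in the list.
\begin{itemize}
\item If the first is high, two high units meet when the current low unit is defective.
\item If both are low, they meet when the current low unit is good.
\item If the first is low and the second is high, two high units meet when the current low unit and the next low unit are both defective.
\end{itemize}
Three rounds classify at most six units, so $\E Y\ge(3/10)^2\lfloor n/6\rfloor$. The result follows because $N\le\Lambda+C\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:small}]
The left side of \eqref{e:w} is continuous in $w$. It is strictly decreasing, because $z$ is nondecreasing and $\int_0^1\log z(w+y)\,dy-w$ is constant. Its value at $w=0$ lies in $(\frac12\ln2,\ln2]$, and it is halved when $w$ increases by $1$. So there is a unique root, and it lies in $(-1,1)$.

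By \eqref{e:w}, the map
\[
y\longmapsto c=1-\int_0^y\frac{dv}{(2-v)\,z(w+v)}
\]
is a decreasing bijection from $[0,1)$ onto $(1/2,1]$. As functions of $c$, put $A=2-y$ and $\zeta=z(w+y)$. Let $i(c)$ be the unit whose interval contains $w+y$ modulo $1$, and let $\ell(c)=\ell_{i(c)}+\lfloor w+y\rfloor$. Then
\[
\zeta=2^{\ell}\lambda_{i(c)}\in[\tfrac12,4),\qquad A'=A\zeta,\qquad A(1)=2,\qquad A(\tfrac12+)=1 .
\]
The probability measure $dA$ gives mass $p_i/S$ to $\{i(c)=i\}$, and $S\int\ell\,dA=\sum_ip_i\ell_i+wS$. For any scale, therefore,
\begin{equation}\label{e:psi}
\sum_if(p_i)=\Gamma+S\Bigl(\int\psi\,dA-1\Bigr),\qquad\text{where }\ \psi(c)=\frac{f(p_{i(c)})}{p_{i(c)}}-\ell(c).
\end{equation}

\emph{Step 1: a scale with $\int\psi\,dA\ge1$.} Extend $\zeta$ to $(0,\infty)$ by $\zeta(2x)=\zeta(x)/2$. The extension is nonincreasing, and $\int_x^{2x}\zeta=\int_{1/2}^1A'/A=\ln2$ for all $x$. Define $L$ on $(0,\infty)$ by
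\[
L(1)=0,\qquad L'(x)=\beta\exp\Bigl(-\int_1^x\zeta\Bigr).
\]
Then $L'(2x)=L'(x)/2$, so $L(2x)-L(x)$ is constant. Choose $\beta>0$ to make this constant $1$. On the integers, $L$ is a scale.

For $\lambda>0$, the function $L'+\lambda L$ has derivative $(\lambda-\zeta)L'$ almost everywhere. It is therefore smallest at any point where $\zeta=\lambda$. If $i(c)=i$, then $2^{\ell(c)}c$ is such a point for $\lambda_i$, and the minimum equals
\[
\lambda_i\Bigl(\frac{L'(c)}{\zeta(c)}+L(c)+\ell(c)\Bigr).
\]
Since $q_i=e^{-\lambda_i}$, we have
\[
g_m(p_i)=\int_{m-1}^me^{-\lambda_i(m-x)}\bigl(L'(x)+\lambda_iL(x)\bigr)\,dx ,
\]
and the exponential weight has integral $p_i/\lambda_i$. It follows that $\psi\ge L'/\zeta+L$. Hence
\[
\int\psi\,dA\ge\int_{1/2}^1(AL'+A'L)\,dc=2L(1)-L(\tfrac12)=1 .
\]
By \eqref{e:psi}, $\Lambda\ge\Gamma$.

\emph{Step 2: every scale has $\int\psi\,dA\le1+O(p_n)$.} Assume $p_n\le1/100$, so that $\lambda_i\le2p_i$ and $2^{-\ell(c)}\le4p_{i(c)}$. Lemma \ref{l:bound} then gives $\psi\le6$.

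Let $\delta$ be the power of two in $[4p_n,8p_n)$, and cut $(1/2,1]$ into blocks of length $\delta$. In each block, independently, choose a uniform point $c$. Tile the block by slots of length $2^{-\ell(c)}$, and give all of them the risk $p_{i(c)}$. This defines a design at random. The slots of the block have $d_m=\ell(c)$, and, given $c$, the block is free of defectives with probability $e^{-\delta\zeta(c)}$.

Averaged over $c$, this probability is $\exp\bigl(-\int\zeta+O(\delta^2)\bigr)$, with the integral taken over the block. So all blocks above the block of a point $c$ are free of defectives with probability $(1+O(\delta))A(c)/2$. Likewise the whole pool is negative with probability $(1+O(\delta))/2$. On the event that the pool is positive, the chosen point of the block holding the first defective has the sub-probability law
\[
(1+O(\delta))\,\frac{A(c)}2\,\frac{1-e^{-\delta\zeta(c)}}{\delta}\,dc=\tfrac12\,\chi(c)\,dA,
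\]
where $\chi=1+O(\delta)$ uniformly.

In Lemma \ref{l:charge}(i), $t_j\rho_j$ is the probability that the $j$-th unit is the first defective. The lemma therefore gives
\[
\tfrac12(1+O(\delta))+\tfrac12\int\chi\,\ell\,dA\ \ge\ \tfrac12\int\chi\,\frac{f(p_{i(c)})}{p_{i(c)}}\,dA .
\]
That is, $\int\chi\psi\,dA\le1+O(\delta)$, and so $\int\chi\,(6-\psi)\,dA\ge5-O(\delta)$. Because $6-\psi\ge0$, this implies $\int(6-\psi)\,dA\ge5-O(\delta)$. Thus $\int\psi\,dA\le1+O(\delta)$, and \eqref{e:psi} gives $\Lambda\le\Gamma+O(p_nS)$.

Finally, Lemma \ref{l:bound} and concavity give $\Lambda\le S(\log(n/S)+4)$. If $S/\log^3n\to\infty$, the error in Theorem \ref{t:main}(i) is therefore $o(S)$, and the last assertion follows.
\end{proof}

\end{document}
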